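# Accelerated Power Iteration Is Nearly Bit-Optimal for Distributed PCA in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed power iteration calls a mean estimation protocol once per step. The cost of one call is known, and we study the cost of the whole computation. Suppose that $n\ge2$ clients hold positive semidefinite $d\times d$ matrices whose sum has norm at most $1$ and eigengap at least $\gamma$. Let $\gamma$ be below a universal constant, let $\eta\le1/4$, and let $d$ be at least a fixed polynomial in $n/(\gamma\eta)$. We prove that every randomized interactive protocol that finds the top eigenvector to error $\eta$ sends $\Omega(nd\log(1/\eta)/\sqrt\gamma)$ bits. Nothing is assumed about the form of the messages. Quantized Chebyshev iteration matches the bound within a factor $O(\log^2 d)$. For linear systems with regularization $1/\kappa$ and a public right-hand side, in the corresponding range of parameters, we obtain the exact order $\Theta(nd\sqrt\kappa\log(1/\eta))$.

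## 1. Introduction

### 1.1 Background

Let positive semidefinite (PSD) matrices $A_1,\dots,A_n\in\mathbb R^{d\times d}$ be held by $n$ clients. Distributed principal component analysis (PCA) asks for the top eigenvector of
$$A=\sum_{i=1}^nA_i .$$
In power iteration, a server broadcasts a vector $x$, collects the products $A_ix$, and repeats. Suresh, Yu, Kumar and McMahan [1] determined the minimax cost of the averaging step for budgets up to order $nd$, and applied their quantizers to this algorithm. A step of constant accuracy takes $O(nd)$ bits. With acceleration, an eigengap $\gamma$ calls for about $1/\sqrt\gamma$ steps.

An optimal subroutine need not give an optimal algorithm. A client knows its entire matrix. It can solve local problems, send hashes, answer many possible queries at once, or interleave very short messages with those of other clients. We ask whether any such strategy avoids paying $nd$ bits about $1/\sqrt\gamma$ times.

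### 1.2 Model

A protocol proceeds one bit at a time. The transcript so far determines which client speaks, and the bit is any measurable function of that client's matrix and the transcript. Public and private randomness are allowed. Everyone sees the transcript, so the downlink is free. The server computes the output from the transcript.

The cost is the largest expected number of bits on a legal input. On every legal input the output must be correct with probability at least $2/3$. Legal inputs satisfy $A_i\succeq0$ and $A\preceq I$. We consider two problems.

* **Top eigenvector.** It is promised that $\lambda_1(A)-\lambda_2(A)\ge\gamma$. The output $\hat x$ must satisfy $\sin\angle(\hat x,v_1)\le\eta$, where $v_1$ is the top eigenvector. The least cost is $\mathcal C_{\rm eig}(n,d,\gamma,\eta)$.
* **Linear system.** A vector $h$ is public, and $f(x)=\frac12x^\top(A+I/\kappa)x-\langle h,x\rangle$. The output must satisfy $f(\hat x)-\min f\le\eta^2(f(0)-\min f)$. The least cost is $\mathcal C_{\rm lin}(n,d,\kappa,\eta)$.

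We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Projections are orthogonal. The letter $C$ denotes a universal constant that may change between occurrences.

### 1.3 Results and discussion

#### 1.3.1 Algorithms

**Quantized Chebyshev iteration.** The standard accelerated method, with rounded products, finds the top eigenvector with $O\big(nd\,\gamma^{-1/2}\log^2\frac{nd}{\gamma\eta}\big)$ bits (Theorem 3).

**Variable length coding with prediction.** For the linear system, each client quantizes only the error of a linear prediction of its next product. For $d\ge\log(n\kappa/\eta)$, this keeps the accelerated rate with $O(1)$ bits per coordinate per step (Theorem 4).

#### 1.3.2 Minimax communication

Our main contribution is the lower bound in the following two theorems.

**Theorem 1.** There are universal constants $c_0,\gamma_0,C>0$ such that for $n\ge2$, $\gamma\le\gamma_0$, $\eta\le1/4$ and $d\ge(n/(\gamma\eta))^C$,
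$$c_0\,\frac{nd\log(1/\eta)}{\sqrt\gamma}\ \le\ \mathcal C_{\rm eig}(n,d,\gamma,\eta)\ \le\ C\,\frac{nd\log^2d}{\sqrt\gamma}.$$

**Theorem 2.** There are universal constants $\kappa_0,C$ such that for $n\ge2$, $\kappa\ge\kappa_0$, $\eta\le1/4$ and $d\ge(n\kappa/\eta)^C$,
$$\mathcal C_{\rm lin}(n,d,\kappa,\eta)=\Theta\big(nd\sqrt\kappa\,\log(1/\eta)\big).$$

To our knowledge, earlier lower bounds do not give this product of clients, dimension and iterations for unrestricted protocols. They are of two kinds.

The first kind restricts the algorithm. The iteration count is known to be necessary for matrix–vector queries [2], for distributed methods whose iterates stay in prescribed spans [3], and for such methods with unbiased compressors [4].

The second kind allows arbitrary messages but does not capture the iteration count. Bounds of order $nd$, up to logarithms, are known for convex optimization [5, 6] and for PCA under a Frobenius norm criterion [7]. Bounds quadratic in $d$ are known for solving linear systems exactly, with no restriction on conditioning [8].

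Our proof gives the clients independent random subspaces and follows the conditional means of their matrices as the transcript grows. Every sufficiently short protocol turns out to build a nilpotent operator $L$, of norm about $1$ at most, that maps answers back to the questions that produced them. After $c$ bits, the squared Frobenius norm of the part built so far is $O(1+c/(nd))$. The desired output is an approximate eigenvector of $L$ with eigenvalue $1-\Theta(\sqrt\gamma)$, and this forces the Frobenius norm to be large.

Sections 2 and 3 analyze the algorithms. Section 4 states the structure theorem for protocols, and Section 5 derives the lower bounds. Section 6 discusses their scope. Section 7 proves the structure theorem.

## 2. Quantized Chebyshev iteration

This method is standard; see [9] for a recent analysis of accelerated power iteration with noise. We include a version that assumes no gap, since we use it in Section 5.

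**Theorem 3.** Let $\gamma,\eta\le1/4$ and $\Lambda=nd/(\gamma\eta)$. There is a protocol that always sends $O(nd\gamma^{-1/2}\log^2\Lambda)$ bits and has the following property. With probability at least $0.99$, it outputs a unit vector whose component on the eigenvalues at most $\lambda_1-\gamma$ has norm at most $\eta$.

*Proof.* Draw a public uniform unit vector $x_0$. With probability at least $0.99$, $|\langle x_0,v_1\rangle|\ge10^{-3}/\sqrt d$.

Suppose that $\lambda_1\le\mu+4\Delta$, where $|\mu|\le1$ and $\gamma/8\le\Delta\le1$. Using the three-term recursion, apply the Chebyshev polynomial of degree $t=\lceil C\log\Lambda/\sqrt\Delta\rceil$ in $A+(1-\mu)I$ to $x_0$. On $[0,1+4\Delta]$, the Chebyshev polynomials of both kinds and of degree at most $t$ are bounded by $\Lambda^{O(1)}$. This bounds both the iterates and the amplification of rounding errors. Hence $O(\log\Lambda)$ bits per coordinate give a final error of at most $1$.

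The result has norm at most $2$ on the eigenvalues at most $\mu$. If $\lambda_1\ge\mu+\Delta$, its total norm is at least $\Lambda^{10}$, so its Rayleigh quotient is at least $\mu-\Delta/4$.

Maintain an interval $[a,a+4\Delta]$ containing $\lambda_1$, starting from $[0,1]$. Run the above with $\mu=a+2\Delta$, and collect the Rayleigh quotient to accuracy $\Delta/4$. If the collected value is at least $a+3\Delta/2$, then $\lambda_1\ge a+\Delta$. Otherwise $\lambda_1<a+3\Delta$. Either way the interval shrinks by a factor $3/4$.

Once its length is at most $\gamma/2$, run once more with $\mu=a-\gamma/4$ and $\Delta=\gamma/4$, and normalize the result. The costs of the runs form a geometric series. ∎

## 3. Variable length coding with prediction

We use stochastic rounding with a variable length code, as in [1].

**Lemma 1.** For every constant $\omega\in(0,1)$ and public $\tau>0$, there is an unbiased quantizer $Q$ with $\mathbb E\|Q(y)-y\|^2\le\omega(\|y\|^2+\tau^2)$ that sends $O(d+\log(1+\|y\|/\tau))$ bits.

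*Proof.* Send in unary the least integer $j\ge0$ with $2^j\tau\ge\|y\|$. Round each coordinate stochastically to a multiple of $2^j\tau\sqrt{\omega/d}$. The total variance is at most $\omega4^j\tau^2/4$. The resulting integers have $\ell_1$ norm at most $d/\sqrt\omega+d$, so they can also be sent in unary, with signs. ∎

Compressing differences between steps is a known device [10, 11]. We use a prediction with two terms.

**Theorem 4.** If $\kappa\ge1$, $\eta\le1/4$ and $d\ge\log(n\kappa/\eta)$, then $\mathcal C_{\rm lin}=O(nd\sqrt\kappa\log(1/\eta))$.

*Proof.* Assume $h\ne0$. Let $M=(A+I/\kappa)/4$, $\mu=1/(4\kappa)$ and $q=1-\sqrt\mu$. For any sequence, write $\bar y_t=(1+q)y_t-qy_{t-1}$. Start with $x_t=u_{i,t}=0$ for $t=-1,0$, and perform $T$ steps of
$$x_{t+1}=\bar x_t-\tfrac14\Big(\sum_i\bar u_{i,t}+\bar x_t/\kappa-h\Big),\qquad u_{i,t+1}=\bar u_{i,t}+Q(A_ix_{t+1}-\bar u_{i,t}).$$
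The quantizers use fresh randomness and $\tau^2=q^T\|h\|^2/(nT)$.

Let $x^*$ minimize $f$, and put $e_t=x_t-x^*$ and $\mathcal E=x^{*\top}Mx^*\ge\|h\|^2/8$. The quantization errors $g_{i,t}=u_{i,t}-A_ix_t$ are centered and uncorrelated across clients and steps. With $g_t=\sum_ig_{i,t}$,
$$e_{t+1}=(I-M)\bar e_t-\bar g_t/4 .$$

Fix an eigenvector of $M$, with eigenvalue $m\in[\mu,1/2]$, and denote components along it by $(m)$. The characteristic roots of the recursion are $\varrho e^{\pm\mathrm i\vartheta}$, where
$$\varrho^2=q(1-m),\qquad\cos^2\vartheta=(1-m)\Big(1+\frac{\mu}{4q}\Big)\le1-\frac m2 .$$
The impulse response is $\varrho^t\sin((t+1)\vartheta)/\sin\vartheta$, and its square is at most $2\varrho^{2t}/m$. The solution with both initial values equal to $1$ is
$$\varrho^t\Big(\cos t\vartheta+\frac{\cos\vartheta-\varrho}{\sin\vartheta}\sin t\vartheta\Big).$$
Its square is at most $2\varrho^{2t}$, because $0\le\cos\vartheta-\varrho\le\sqrt{\mu/2}$. Therefore
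$$\mathbb E\,e_t(m)^2\le C\Big(\varrho^{2t}x^*(m)^2+\frac1m\sum_{j<t}\varrho^{2(t-j)}\,\mathbb E\,g_j(m)^2\Big).$$
Put $\|y\|_*^2=\sum_{t=0}^Tq^{-t}\,\mathbb E\|y_t\|^2$. Summing over eigenvectors and using $\sum_tm(1-m)^t\le1$ gives
$$q^{-T}\,\mathbb E\,e_T^\top Me_T+\|Me\|_*^2\le C(\mathcal E+\|g\|_*^2).\tag{1}$$

The input to client $i$'s quantizer is $-A_i(M\bar e_t+\bar g_t/4)-\bar g_{i,t}$. Since $\sum_iA_i^2\preceq I$, Lemma 1 and (1) give $\|g\|_*^2\le C\omega(\mathcal E+\|g\|_*^2)$. For a small constant $\omega$, it follows that $\|g\|_*^2\le\mathcal E$.

By (1) and Markov's inequality, $T=O(\sqrt\kappa\log(1/\eta))$ steps suffice. Each quantizer input has second moment at most $C\mathcal E\le C\kappa\|h\|^2$. Each message therefore has expected length $O(d+\log(n\kappa/\eta))$. ∎

## 4. What a transcript reveals

Let $n\ge2$ divide $d$. Let $\Pi_1,\dots,\Pi_n$ be the projections onto independent uniformly random subspaces of dimension $d/n$. Put
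$$s=\frac1{n-1},\qquad X_i=(1+s)\Pi_i-sI,\qquad G=(1+s)\sum_i\Pi_i .$$
Then
$$\mathbb EX_i=0,\qquad\|X_i\|\le1,\qquad X_i^2=sI+(1-s)X_i.\tag{2}$$
In this section client $i$ holds $X_i$, and protocols are deterministic.

We use concentration on the orthogonal group [12, Chapter 5]. If $O$ is uniform on $SO(m)$ with $m\ge3$, and $F$ is $1$-Lipschitz in the Frobenius norm, then for all real $t$,
$$\log\mathbb E\,e^{t(F(O)-\mathbb EF)}\le Ct^2/m.\tag{3}$$

**Lemma 2.** Consider a protocol of expected length $c$. Given its transcript $\mathcal T$, the $X_i$ are independent. There are numbers $J_i(\mathcal T)\ge0$ with $\sum_i\mathbb EJ_i\le c$ such that for every bounded function $F$,
$$\mathbb E[F(X_i)\mid\mathcal T]\le J_i(\mathcal T)+\log\mathbb E\,e^{F(X_i)}.\tag{4}$$
Moreover, $\sum_i\mathbb E\big\|\mathbb E[X_i\mid\mathcal T]\big\|_F^2\le C_1c/d$ for a universal $C_1\ge1$.

*Proof.* The inputs that produce a given transcript form a product set. Let $e^{-J_i}$ be the probability of its $i$-th factor. Then $\sum_i\mathbb EJ_i$ is the entropy of the transcript, which is at most $c$. Jensen's inequality gives (4).

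For a fixed matrix $Z$, (3) gives $\log\mathbb E\,e^{\langle Z,X_i\rangle}\le C\|Z\|_F^2/d$. For each transcript, apply (4) with $Z=\frac d{2C}\mathbb E[X_i\mid\mathcal T]$. This yields $\|\mathbb E[X_i\mid\mathcal T]\|_F^2\le4CJ_i/d$. ∎

Conditional means can miss information. For example, a client may announce a product only up to its sign. The next lemma removes such ambiguity at little cost. It is a form of the pinning, or correlation rounding, technique [13, 14].

Call a transcript *clean* if $\operatorname{Var}(\langle Z,X_i\rangle\mid\mathcal T)\le\rho\|Z\|_F^2$ for all $i$ and $Z$, where
$$\ell=\lceil\log_2(2d+1)\rceil,\qquad\rho=4C_1\ell/d .$$
The empty transcript is clean, by the moment generating function bound in the last proof.

**Lemma 3.** Any protocol can be augmented so that after each of its bits, the same client sends further messages until the transcript is clean. The first $t$ bits, together with their augmentations, have expected length at most $3t/2$.

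*Proof.* Only the speaker's conditional law changes. While some $Z$ with $\|Z\|_F=1$ has conditional variance above $\rho$, choose one by a fixed rule. The speaker $i$ sends $\lfloor\langle Z,X_i\rangle/\sqrt\rho\rfloor$, which takes $\ell$ bits. The original protocol ignores these messages.

Such a message leaves variance at most $\rho/4$ in direction $Z$. The conditional mean therefore moves by at least $3\rho/4$ in expected squared Frobenius norm.

Truncate the process at any finite number of messages, and let $N$ count the added messages. Martingale increments are orthogonal, so Lemma 2 gives
$$\tfrac34\rho\,\mathbb EN\le C_1(t+\ell\,\mathbb EN)/d .$$
Hence $\ell\,\mathbb EN\le t/2$. Letting the truncation go to infinity proves the bound and almost sure termination. ∎

We now state the structure theorem. Informally, $P$ projects onto the directions that the protocol has discussed, and $R_i$ onto those that client $i$ introduced.

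**Theorem 5.** Let $0<\zeta\le1/n$, $B\ge1$ and $d\ge(nB/\zeta)^C$. Fix a unit vector $h$ and a protocol with $T\le Bd$ bits. Let the vector $\hat x$ be determined by the first $c\le T$ bits. Let $W$ be a subspace of dimension at most $n$ determined by all $T$ bits.

With probability at least $0.99$, there are a projection $P_*$ and mutually orthogonal projections $R_0,\dots,R_n$ with the following properties, where $P=\sum_{i=0}^nR_i$ and $N_i=P-R_i$.

* (a) $R_0h=h$, $P_*\hat x=\hat x$, and $W$ lies in the range of $P$.
* (b) $\|N_iX_iN_i\|\le\zeta$ for $1\le i\le n$.
* (c) There is a matrix $L$ with
$$\Big\|L-\Big(P-\frac{R_0}n\Big)\sum_{i=1}^nN_iX_iR_i\Big\|\le n\zeta .$$
It maps the range of $P_*$ into itself, is nilpotent there, and satisfies $\|LP_*\|_F^2\le C\big(1+\frac c{nd}\big)$.

The proof is in Section 7. We record three consequences. By (2) and (b),
$$\|N_iX_i^2N_i-sN_i\|\le\zeta,\qquad\|X_iN_i\|^2\le s+\zeta .\tag{5}$$
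By the definitions,
$$s\sum_{i=1}^nN_i=P+sR_0,\qquad(P-R_0/n)(P+sR_0)=P.\tag{6}$$
Finally, for $y=(P-R_0/n)x$, these give
$$\sum_i\|R_iX_iN_iy\|^2\le(1+\zeta/s)\,y^\top(P+sR_0)y\le(1+n\zeta)\|x\|^2 .$$
The left side is the squared norm of the image of $x$ under the transpose of the matrix that $L$ approximates. Hence
$$\|L\|\le1+2n\zeta.\tag{7}$$

## 5. Lower bounds

We apply Theorem 5 to randomized protocols by conditioning on all their coins and padding them to a fixed length.

For $|z|<1$, the matrices $I+zX_i$ are positive definite. Define
$$H_z=\sum_i(I+zX_i)^{-1}-(n-1)I,\qquad p_z=(1+z)(1-sz).$$
By (2), $(I+zX_i)^{-1}=\big((1+z-sz)I-zX_i\big)/p_z$. Summing gives an identity of Ihara–Bass type:
$$p_zH_z=(1+z)^2I-zG.\tag{8}$$

We first bound the norm of $G$. The calculation follows the norm bounds for sums of free operators in [15, 16], with Theorem 5 in place of freeness.

**Lemma 4.** If $\delta\le1/2$ and $d\ge(n/\delta)^C$, then $G\preceq(4+\delta^2/2)I$ with probability at least $0.98$.

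*Proof.* Run the protocol of Theorem 3 on the matrices $\Pi_i/n$, with $\gamma=\eta=\delta^2/(16n)$. With probability at least $0.99$, it finds a unit vector $v$ with $v^\top Gv\ge\|G\|-\delta^2/4$.

Apply Theorem 5 with $W=\operatorname{span}(v)$ and $\zeta=\delta^2/(32n)$. Here $B$ is polynomial in $n/\delta$ and $\log d$, so the hypothesis on $d$ holds. For $z=1-\delta/4$ and $b=N_iv$,
$$v^\top(I+zX_i)^{-1}v\ge2\langle v,b\rangle-b^\top(I+zX_i)b\ge\|N_iv\|^2-\zeta .$$
Since $\sum_i\|N_iv\|^2\ge n-1$, we get $v^\top H_zv\ge-n\zeta$. By (8),
$$v^\top Gv\le(1+z)^2/z+4n\zeta\le4+\delta^2/4 .\qquad∎$$

The next inequality is known [17].

**Lemma 5.** A nilpotent matrix $L$ satisfies $\|L^k\|^2\le\|L\|_F^{2k}/k!$.

*Proof.* Choose an orthonormal basis in which $L$ is strictly upper triangular. Let $r_j$ be the squared norm of row $j$. Then $(Ly)_j^2\le r_j\sum_{j'>j}y_{j'}^2$. Iterating,
$$\|L^k\|^2\le\sum_{j_1<\dots<j_k}r_{j_1}\cdots r_{j_k}\le\Big(\sum_jr_j\Big)^k\Big/k!.\qquad∎$$

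Both lower bounds follow from the next lemma.

**Lemma 6.** There are universal $c_1,\delta_0,C>0$ such that the following holds. Let $\delta\le\delta_0$, $z=\pm(1-\delta)$, $\eta\le3/4$, $\xi\le1$ and $d\ge(n/(\delta\eta\xi))^C$. Fix a unit vector $h$. Suppose that a protocol always sends at most $c\le c_1nd\log(1/\eta)/\delta$ bits and outputs $\hat x$.

Then with probability at least $0.97$, $G\preceq(4+\delta^2/2)I$ and the vector $w=H_z^{-1}h$ satisfies
$$|\langle h,w\rangle-1|\le\xi,\qquad\|w\|^2\ge\frac1{3\delta},\qquad\operatorname{dist}(w,\operatorname{span}\hat x)>\eta\|w\|.$$

*Proof.* Work on the event of Lemma 4. By (8),
$$(\delta^2/8)I\preceq H_z\preceq(5/\delta)I .$$
Put $b_i=(I+zX_i)^{-1}w$ and $a_i=w-b_i$. These vectors have norm $O(\delta^{-3})$. The equation $H_zw=h$ gives
$$w=h+\sum_ja_j,\qquad a_i=zX_ib_i,\qquad b_i=h+\sum_{j\ne i}a_j.\tag{9}$$

*Step 1: extend the protocol.* Let $\zeta=(\delta\eta\xi/n)^{C'}$ for a large constant $C'$. After the given protocol, run the iteration $y\leftarrow y+\frac\delta5(h-H_zy)$ from $y=0$. In each step client $i$ sends $(I+zX_i)^{-1}y$, rounded to $O(\log(nd/\zeta))$ bits per coordinate. Out-of-range values, which occur only off the event of Lemma 4, are clipped.

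The iteration contracts by a factor $1-\delta^3/40$. After $O(\delta^{-3}\log(1/\zeta))$ steps, the transcript therefore determines each $a_i$ to within $\zeta$. Let $W$ be the span of these approximations.

Apply Theorem 5 to the extended protocol. Its hypothesis holds because $B$ is polynomial in $1/\zeta$ and $\log d$. The Frobenius bound in (c) involves only the original $c$ bits.

Below, $\approx$ denotes equality up to an error of norm at most $\zeta(n/\delta)^{O(1)}$, with an exponent independent of $C'$. Thus $Pa_i\approx a_i$, $Pb_i\approx b_i$ and $Pw\approx w$.

*Step 2: $a_i$ lies in the range of $R_i$.* Put $y_i=N_ia_i$. We have $R_ih=0$, and $R_ia_j=R_iy_j$ for $j\ne i$. By (9) and (b),
$$y_i\approx zN_iX_iR_ib_i=zN_iX_i\sum_{j\ne i}R_iy_j .$$
By (5) and Cauchy–Schwarz, the squared norms of the right sides sum to at most
$$z^2(s+\zeta)(n-1)\sum_i\sum_{j\ne i}\|R_iy_j\|^2\le(1-\delta/2)^2\sum_j\|y_j\|^2 .$$
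Hence $y_i\approx0$ for all $i$. By (9),
$$R_iw\approx a_i,\qquad N_iw\approx b_i,\qquad R_0w\approx h .$$
In particular $\langle h,w\rangle\approx1$. Also, by (5) and (6),
$$\|w\|^2\approx1+\sum_i\|zX_iN_iw\|^2\approx1+z^2(\|w\|^2+s).$$
Since $1-z^2\le2\delta$, the first two claims follow.

*Step 3: $w$ is an approximate eigenvector of $L$.* By Step 2 and (5),
$$N_iX_iR_iw\approx zN_iX_i^2N_iw\approx zsN_iw .$$
Summing over $i$ and using (6), we get $Lw\approx zw$.

*Step 4: powers of $L$.* Let $u=w/\|w\|$, and suppose that $\operatorname{dist}(u,\operatorname{span}\hat x)\le\eta$. Then $\|(I-P_*)u\|\le\eta$. Set
$$k=\Big\lfloor\frac1{2\delta}\log\frac1{1.1\eta}\Big\rfloor .$$
Then $|z|^k\ge1.1\eta$. For small $\delta_0$,
$$\log\frac{20}\eta\le\frac{\log(1/\eta)}{8\delta}\le k\le\frac1{\delta\eta}.$$
For large $C'$, (7) and Step 3 give $\|L^k\|\le1.01$ and $\|L^ku-z^ku\|\le0.04\eta$. Hence
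$$\|L^kP_*\|\ge\|L^ku\|-\|L^k(I-P_*)u\|\ge1.06\eta-1.01\eta=\eta/20 .$$
Apply Lemma 5 to $L$ on the range of $P_*$. Since $k!\ge(k/e)^k$,
$$C\Big(1+\frac c{nd}\Big)\ge\|LP_*\|_F^2\ge\frac ke\Big(\frac\eta{20}\Big)^{2/k}\ge\frac{\log(1/\eta)}{8e^3\delta}.$$
This is false when $c_1$ and $\delta_0$ are small enough. ∎

We make two reductions before proving the main theorems.

* We may replace $d$ by $n\lfloor d/n\rfloor$, by padding inputs with zeros and projecting outputs.
* A protocol of cost $c$ can be stopped after $10c$ bits. On each legal input it remains correct with probability above $1/2$.

We apply Lemma 6 with $3\eta$ in place of $\eta$. Note that $\log(1/(3\eta))\ge\frac15\log(1/\eta)$ for $\eta\le1/4$. It suffices to show that on the event of that lemma, the input is legal and the output is wrong.

*Proof of Theorem 1.* Take $\delta=6\sqrt\gamma$, $z=1-\delta$ and $\xi=\delta^2\eta/16$. Give client $i$ the PSD matrix
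$$A_i=\frac19\Big((1+s)\Pi_i+\frac{p_z}{nz}hh^\top\Big).$$
Then $9A=G+(p_z/z)hh^\top$. Since $p_z/z\le4$, we have $A\preceq I$.

Let $\lambda=(1+z)^2/z\ge4+\delta^2$. By (8), $(\lambda I-G)w=(p_z/z)h$. Therefore
$$\|9Aw-\lambda w\|=\frac{p_z}z\,|\langle h,w\rangle-1|\le\frac{\delta^2\eta}4\|w\|.\tag{10}$$
So $\lambda_1(9A)\ge4+3\delta^2/4$. Interlacing gives $\lambda_2(9A)\le\|G\|\le4+\delta^2/2$. The gap of $A$ is thus at least $\delta^2/36=\gamma$, and the input is legal.

All eigenvalues of $9A$ but the first are at distance at least $\delta^2/2$ from $\lambda$. Hence (10) gives $\sin\angle(w,v_1)\le\eta$. A correct output would have $\sin\angle(w,\hat x)\le2\eta$, which Lemma 6 excludes. The upper bound is Theorem 3. ∎

*Proof of Theorem 2.* Take $\delta=\sqrt{5/\kappa}$, $z=-(1-\delta)$, $\xi=0.1$ and $A_i=|z|(1+s)\Pi_i/5$. Then $A\preceq I$. By (8), $A+I/\kappa=(p_z/5)H_z$. Since $p_z\le2\delta$, (8) also gives $H_z\succeq(\delta/2)I$.

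If the output is correct, then $x=(p_z/5)\hat x$ satisfies
$$\frac\delta2\|x-w\|^2\le(x-w)^\top H_z(x-w)\le\eta^2\langle h,w\rangle\le1.1\eta^2 .$$
Since $\|w\|^2\ge1/(3\delta)$, this gives $\|x-w\|\le3\eta\|w\|$, which Lemma 6 excludes. The upper bound is Theorem 4. ∎

## 6. Practical considerations

**Scope.** Client sampling, local steps, error feedback, sketching and nonlinear decoding are all protocols in our model. In the range of Theorem 1, none of them improves the worst-case cost of quantized Chebyshev iteration by more than $O(\log^2d)$. The lower bound of Theorem 2 also applies to any class of smooth strongly convex problems that contains these quadratics.

**Limitations.** Some restriction on $d$ is necessary, because the clients can send their whole matrices with about $nd^2$ numbers. Our exponent $C$ is large, and we have not optimized it. The logarithmic gap in Theorem 1 remains open. The hard inputs have many large eigenvalues and differ greatly between clients, so data of low effective rank or similar clients may need fewer bits.

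## 7. Proof of Theorem 5

Augment the protocol as in Lemma 3. A *turn* is one original bit together with its augmentation. Let $\mathcal F_t$ be generated by the transcript after turn $t$. Put
$$M_i(t)=\mathbb E[X_i\mid\mathcal F_t],\qquad M=(M_1,\dots,M_n),\qquad|M|^2=\sum_i\|M_i\|_F^2 .$$
Then $M$ is a martingale with $M(0)=0$ and $\mathbb E|M(T)|^2\le CB$. In each turn only one $M_i$ changes.

Choose the following parameters in order, with sufficiently large constants:
$$\theta=\frac\zeta4,\quad K_0=\frac{CB}{\theta^2},\quad\varepsilon=\frac1n\Big(\frac\zeta{CK_0}\Big)^3,\quad K_1=\frac{CB}{\varepsilon^2},\quad D=\frac{CBK_1}{\varepsilon^2}+n+2 .$$
The numbers $K_0$, $1/\varepsilon$, $K_1$ and $D$ are polynomial in $nB/\zeta$. We will discard five events, each of probability at most $0.001$.

**Step 1: checkpoints.** Let $t_0=0$. Let $t_{l+1}$ be the first $t>t_l$ such that $|M(t)-M(t_l)|\ge\varepsilon$ or $t\in\{c,T\}$. Once the sequence reaches $T$, it stays there.

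The expected squared increments between checkpoints sum to at most $CB$. By Markov's inequality, we may assume that $T$ is reached within $K_1$ checkpoints. By Doob's inequality, we may assume that $\max_t|M(t)|^2\le CB$.

For a checkpoint $t$, let $P(t)$ project onto the span of:

* the vector $h$;
* all eigenvectors of $M_i(t')$ with eigenvalue above $\varepsilon$ in absolute value, for all $i$ and all checkpoints $t'\le t$;
* the vector $\hat x$ if $t\ge c$, and the subspace $W$ if $t=T$.

These projections are increasing, adapted, and of rank at most $D$. For checkpoints $t'\le t$,
$$\|(I-P(t))M_i(t')\|\le\varepsilon.\tag{11}$$

**Step 2: consequences of cleanliness.** Fix $l$, put $t=t_l$ and $\tilde X_i=X_i-M_i(t)$, and condition on $\mathcal F_t$. For unit vectors $x,y$, cleanliness gives $\mathbb E(x^\top\tilde X_iy)^2\le\rho$. For $j\ne i$, conditional independence and $\|\tilde X_jy\|\le2$ give $\mathbb E(x^\top\tilde X_i\tilde X_jy)^2\le4\rho$.

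So when $P(t)$ has rank at most $D$, both $P(t)\tilde X_iP(t)$ and $P(t)\tilde X_i\tilde X_jP(t)$ have expected squared Frobenius norm at most $4D^2\rho$. The same holds for their conditional expectations at a later checkpoint $t'$. Conditional independence at $t'$ gives
$$\mathbb E[\tilde X_i\tilde X_j\mid\mathcal F_{t'}]=\Delta_i\Delta_j,\qquad\text{where }\Delta_i=M_i(t')-M_i(t).$$
Apply Markov's inequality and a union bound. Except with probability $Cn^2K_1^2D^2\rho/\varepsilon^2\le0.001$, all checkpoints $t\le t'$ and all $i\ne j$ satisfy
$$\|P(t)(X_i-M_i(t))P(t)\|\le\varepsilon,\quad\|P(t)\Delta_iP(t)\|\le\varepsilon,\quad\|P(t)\Delta_i\Delta_jP(t)\|\le\varepsilon.\tag{12}$$

**Step 3: epochs.** Mark checkpoint $0$. After a marked checkpoint $t$, mark the first later checkpoint $t'$ with $|M(t')-M(t)|\ge\theta$ or $t'\in\{c,T\}$. The marks are stopping times, so as in Step 1 we may assume that there are at most $K_0/2$ of them.

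Cut time at every mark, and at the checkpoint just before each nonzero mark. This gives $K\le K_0$ *epochs* of two kinds.

* A *quiet* epoch ends at an unmarked checkpoint. Over it, every $M_i$ changes by less than $\theta$.
* A *solo* epoch runs between two consecutive checkpoints and ends at a mark. Its *owner* is the speaker of its last turn. For every other client, $M_i$ changes by less than $\varepsilon$.

Let $P_0=P(0)$, and let $P_k$ be the projection at the end of epoch $k$. Put $E_0=P_0$ and $E_k=P_k-P_{k-1}$. Let $\Delta_{ik}$ be the change of $M_i$ over epoch $k$. By (11) and (12),
$$\|E_k(X_i-\Delta_{ik})P_k\|\le2\varepsilon.\tag{13}$$
Put $\Gamma_{ik}=E_k\Delta_{ik}P_{k-1}$. The same bounds give $\|\Gamma_{ik}-\Delta_{ik}P_{k-1}\|\le3\varepsilon$. Since $\|\Delta_{ik}\|\le2$, the last bound in (12) then gives
$$\|\Gamma_{ik}^\top\Gamma_{jk}\|\le13\varepsilon\qquad(i\ne j).\tag{14}$$

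**Step 4: assigning directions to clients.** We define mutually orthogonal projections $R_{1k},\dots,R_{nk}\preceq E_k$. In a solo epoch, the owner gets $E_k$ and the others get $0$.

In a quiet epoch, let $\alpha=(13n\varepsilon)^{1/3}<1$. Let the columns of $\Psi_i$ be the left singular vectors of $\Gamma_{ik}$ with singular value above $\alpha$, and put $\Psi=[\Psi_1,\dots,\Psi_n]$. By (14),
$$\|\Psi^\top\Psi-I\|\le13n\varepsilon/\alpha^2=\alpha .$$
So $\Psi(\Psi^\top\Psi)^{-1/2}$ has orthonormal columns and is within $\alpha$ of $\Psi$. Let $R_{ik}$ project onto its $i$-th block of columns. Then
$$\|(E_k-R_{ik})\Gamma_{ik}\|\le3\alpha .$$
If (14) fails, set $R_{ik}=0$. In this way $R_{ik}$ is always a function of the transcript.

Set
$$P=P(T),\qquad P_*=P(c),\qquad R_i=\sum_kR_{ik},\qquad R_0=P-\sum_{i\ge1}R_i .$$
These commute with every $P_k$, and (a) holds. By (12) and (13), in both kinds of epoch,
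$$\|N_iE_kX_iP_{k-1}\|\le3\alpha+3\varepsilon,\qquad\|N_iE_kX_iE_k\|\le\theta+3\varepsilon.\tag{15}$$
For the owner of a solo epoch, both matrices are zero. The second bound also holds for $k=0$.

**Step 5: triangular form.** Decompose $N_iX_iP$ into blocks with respect to $E_0,\dots,E_K$. Its strictly upper triangular part is
$$U_i=\sum_{k\ge1}N_iP_{k-1}X_iE_k .$$
By (15), its strictly lower part has norm at most $K_0(3\alpha+3\varepsilon)\le\zeta/4$. Its diagonal part has norm at most $\theta+3\varepsilon\le\zeta/2$, because the diagonal blocks act on orthogonal spaces. Transposing the first bound in (15) gives $\|U_iN_i\|\le\zeta/4$. Adding the three bounds proves (b).

Define
$$L=(P-R_0/n)\sum_iU_iR_i .$$
Since $\|N_iX_iP-U_i\|\le\zeta$, this matrix satisfies the approximation in (c). It annihilates the range of $P_0$ and maps the range of $P_k$ into that of $P_{k-1}$. Hence it preserves the range of $P_*$ and is nilpotent there.

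The $R_i$ are mutually orthogonal, and deleting blocks does not increase a Frobenius norm. Therefore
$$\|LP_*\|_F^2\le\sum_i\|P_*R_iX_iN_iP_*\|_F^2.\tag{16}$$

**Step 6: the Frobenius norm.** Let $\mathcal N$ and $\mathcal R$ be the ranges of $P_*N_i$ and $P_*R_i$. They are orthogonal and determined by $\mathcal F_c$. Write $P_{\mathcal S}$ for the projection onto a subspace $\mathcal S$. Define
$$\mathcal V=(I-P_{\mathcal N})X_i\,\mathcal N,\qquad F_i=\|P_{\mathcal R}P_{\mathcal V}\|_F .$$
Then $P_{\mathcal R}X_iP_{\mathcal N}=P_{\mathcal R}P_{\mathcal V}(I-P_{\mathcal N})X_iP_{\mathcal N}$. Inequality (5) uses only (b), which is already proved. It gives
$$\|P_{\mathcal R}X_iP_{\mathcal N}\|_F^2\le(s+\zeta)F_i^2\le\frac3nF_i^2.\tag{17}$$

Now hold $\mathcal N$ and $\mathcal R$ fixed, with dimensions at most $D\le d/2$, and let $X_i$ have its prior law. This law is invariant under orthogonal maps of $\mathcal N^\perp$. So, given its dimension, which is at most $D$, the space $\mathcal V$ is a uniform subspace of $\mathcal N^\perp$. Thus $\mathbb EF_i^2\le2D^2/d$, and $F_i$ is a $1$-Lipschitz function of a uniform rotation. By (3),
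$$\log\mathbb E\,e^{dF_i^2/C}\le CD^2 .$$
Apply (4) to the augmented protocol stopped at turn $c$. Whenever $P_*$ has rank at most $D$,
$$\mathbb E[F_i^2\mid\mathcal F_c]\le C(J_i+D^2)/d .$$
By Lemmas 2 and 3, $\sum_i\mathbb EJ_i\le3c/2$. Also $nD^2\le d$. By Markov's inequality, we may assume that $\sum_iF_i^2\le C(1+c/d)$.

Together with (16) and (17), this proves (c). The discarded events have total probability at most $0.005$. ∎
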